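\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\Ein}{E_{\mathrm{in}}}
\newcommand{\Eout}{E_{\mathrm{out}}}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathsf d}
\newcommand{\sep}{\operatorname{sep}}

\title{Polynomial Temperature Thresholds for Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blumer et al.\ proved that each transformer in a broad class has a sampling temperature above which its empirical cache converges to a unique limit. We ask how large this temperature must be. Suppose the model has depth $L$, and $K$ bounds its activations, its Lipschitz constants, and its number of heads. We prove convergence above temperature $(KL)^{O(L)}$, for every vocabulary, width, window size, choice of RoPE frequencies, and mix of local and global layers. We also give a three-token model that fails to converge at every temperature below $K^{L+1}/4$. At each fixed depth, the worst-case threshold therefore grows polynomially in $K$, with degree $\Theta(L)$.
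\end{abstract}

\section{Introduction}

This paper concerns the amount of sampling noise needed to keep a transformer from locking into a state, or cycling among states, as it generates forever. \citet[Theorem~11]{blumer} showed that for each fixed transformer some finite temperature suffices. Their threshold is not explicit, and may depend on the whole architecture and its weights. Our question is: \textsl{which parameters of the model control the threshold, and how fast does it grow with them?}

Two losses appear if one follows the constants in their proof. The first is the reciprocal of the attention denominator, which is exponential in the attention scores. The second is the mixing time of the recent tokens, which grows with the local windows. We remove both at once.

\paragraph{Single-Layer Transformers.}
We start with their single-layer attention-only model. If its logits are bounded by $B$, we show that the token frequencies converge whenever the temperature $\tau$ exceeds $3B$, whatever the query and key matrices are. This is optimal within a factor of three. The proof compares two histories by ratios of frequencies, which attention does not amplify.

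\paragraph{Multi-Layer Transformers.}
We then turn to their full class, with local and global layers, RoPE, MLPs, residual connections, and normalization. Models in this class have bounded activations and Lipschitz components. Let $K$ be a common bound on these constants and on the number of heads. Let $\tau^*(K,L)$ be the least temperature above which the empirical cache of every such model of depth $L$ converges almost surely to a deterministic limit independent of the prompt. The earlier theorem does not say whether $\tau^*(K,L)$ is finite. We prove that, for an absolute constant $C$,
\begin{equation}\label{eq:main}
\tfrac14K^{L+1}\ \le\ \tau^*(K,L)\ \le\ \min\bigl\{(KL)^{CL},\,2^{CK^2L}\bigr\}.
\end{equation}
Thus $\tau^*(K,L)=K^{\Theta(L)}$ whenever $L\le K^{O(1)}$, and also whenever $K=O(1)$. Above the upper bound we obtain all three conclusions of the earlier theorem: a unique fixed point, exponential convergence of the cache ODE, and almost sure convergence of the cache.

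The main result is the bound $(KL)^{CL}$. Its difficulty lies in the local layers. Scores can be as large as $K^2$, so a head can search exponentially many positions for a rare pattern. On some histories, a change to any one of those positions alters its output. A worst-case sum of influences, as in Dobrushin's condition, therefore gives only an exponential threshold.

We use instead the fact that high-temperature sampling acts as a random restriction. Each token can be generated by a nearly fair choice between two uniform candidates, and most of these choices can be fixed in advance. We prove a switching lemma showing that, after such a restriction, changes in the hidden state are detected by shallow random decision trees. Disagreements between two generations then spread along a subcritical percolation process. This gives a contraction in a multiplicative distance between caches.

\subsection{Background}

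The vocabulary is $\Sigma$, of size $V$, and $x_t$ is the token at position $t$. Generation starts from any finite nonempty prompt. Vector norms are Euclidean, $d_1$ is the $1$-Wasserstein distance, and $\eta(f)=\int f\,d\eta$.

\paragraph{Decision Trees and Restrictions.}
A \emph{$p$-restriction} of a Boolean cube independently leaves each variable free with probability $p$, and otherwise fixes it to a uniform bit. Composing independent restrictions multiplies their parameters. The switching lemma of \citet{hastad} (see \citealp[Section~4.4]{odonnell}) states that a DNF of width $w$ has decision-tree depth at least $D$ after a $p$-restriction with probability at most $(5pw)^D$.

A decision tree \emph{separates} $\xi$ and $\xi'$ if they reach different leaves. Equivalently, its run on $\xi$ queries a variable on which they differ. For a random tree $T$, let $\sep_T(\xi,\xi')$ be the probability of this symmetric event. Restricting a tree to a subcube does not increase its depth, or change which pairs of that subcube it separates.

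\paragraph{Concentration and Contraction.}
If changing one of $m$ independent arguments changes a function by at most $c$, then the function exceeds its mean by $u$ with probability at most $\exp(-2u^2/(mc^2))$ \citep{mcdiarmid}. Hilbert's distance between positive probability vectors is
\[
d_H(P,P')=\max_{v,w}\log\frac{P(v)P'(w)}{P'(v)P(w)}.
\]
Its balls are convex, being cut out by linear inequalities. A positive stochastic matrix whose rows are within distance $r$ of each other contracts $d_H$ by the factor $\tanh(r/4)$ \citep{birkhoff}.

\paragraph{Stochastic Approximation.}
Suppose $P_{t+1}=P_t+\frac1{t+1}(F(P_t)+\zeta_{t+1})$ in an affine space, where $F$ is smooth and the $\zeta_t$ are bounded martingale differences. Suppose that the conditional mean of $\langle\zeta_{t+1},u\rangle_+$ is at least a positive constant for all unit tangent vectors $u$. If $F(\bar P)=0$ and $DF(\bar P)$ has an eigenvalue with positive real part, then $\Pr[P_t\to\bar P]=0$ \citep[Theorem~1]{pemantle}.

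\section{Single-Layer Transformer}\label{sec:single}

Consider one attention head with no positional encoding, residual connection, MLP, or normalization. Let $P_t$ be the empirical token distribution, $s_{u,v}$ the score of query token $u$ on token $v$, and $\phi_v$ the value of $v$. With history $P$ and current token $u$, the next token is $w$ with probability
\[
M_P(u,w)\propto\exp\Bigl(\frac1\tau\sum_v\alpha_{u,v}(P)\langle\phi_v,\Eout[w]\rangle\Bigr),
\qquad \alpha_{u,v}(P)\propto P(v)e^{s_{u,v}}.
\]
Let $\pi^*(P)$ be the stationary distribution of $M_P$. By \citet[Lemma~1]{blumer} and \citet[Section~5]{benaim}, the limit set of $P_t$ is a.s.\ a compact invariant set of $dP/ds=\pi^*(P)-P$. Put $B=\max_{v,w}|\langle\phi_v,\Eout[w]\rangle|$.

\begin{theorem}\label{thm:single}
If $\tau>3B$, then $\pi^*$ has a unique fixed point $P^*$ and $P_t\to P^*$ a.s.
\end{theorem}

\begin{proof}
Let $\gamma=B/\tau$, and let $P,P'$ be positive with $d_H(P,P')=r$. Move along the path proportional to $P^{1-s}(P')^s$. The derivative of a logit is the covariance, under the attention weights, of $\log(P'(v)/P(v))$ and $\langle\phi_v,\Eout[w]\rangle$. Its absolute value is at most $Br/2$. Hence $|\log(M_P/M_{P'})|\le\gamma r$ entrywise. The rows of $M_{P'}$ are within distance $4\gamma$ of each other. For $\pi=\pi^*(P)$ and $\pi'=\pi^*(P')$, Birkhoff's theorem gives
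\[
d_H(\pi,\pi')\le d_H(\pi M_P,\pi M_{P'})+d_H(\pi M_{P'},\pi'M_{P'})\le2\gamma r+\gamma\,d_H(\pi,\pi').
\]
So $\pi^*$ contracts by $c=2\gamma/(1-\gamma)<1$. It maps the simplex into the compact convex set where all entries are at least $e^{-2\gamma}/V$, and therefore has a unique fixed point $P^*$.

Each point of a compact invariant set $\Omega$ equals $\int_0^\infty e^{-s}\pi^*(P(-s))\,ds$ for an orbit in $\Omega$. Thus $\Omega$ lies in the convex hull of $\pi^*(\Omega)$. Its radius $r$ about $P^*$ is then finite, and $r\le cr$ by convexity of balls. Hence $\Omega=\{P^*\}$.
\end{proof}

The constant $3$ cannot be replaced by one below $1$. The two-token example of \citet[Section~2.3]{blumer} has the ODE $dx/ds=\tanh(Bx/\tau)-x$, with three equilibria for $\tau<B$.

\section{Multi-Layer Transformer}\label{sec:multi}

We use the model of \citet[Section~3]{blumer}, and give a name to its constants. Each of the $L$ layers has $H$ heads, and is either global or local with a finite window $w_\ell$. Put $h_t^0=\Ein[x_t]$. At position $t$, head $a$ of layer $\ell$ assigns position $j$ the score
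\[
\bigl\langle R(t\btheta_{\ell,a})\,q_{\ell,a}(h_t^{\ell-1}),\ R(j\btheta_{\ell,a})\,k_{\ell,a}(h_j^{\ell-1})\bigr\rangle,
\]
where $R$ is the RoPE rotation. It takes a softmax over $j\le t$ if the layer is global, and over $t-w_\ell<j\le t$ if it is local. Its output $o_a$ is the resulting average of the values $v_{\ell,a}(h_j^{\ell-1})$. Then
\[
h_t^\ell=F_\ell(h_t^{\ell-1},o_1,\dots,o_H),\qquad
\Pr[x_{t+1}=y\mid x_1,\dots,x_t]\propto\exp\bigl(g_y(h_t^L)/\tau\bigr).
\]
Projections, score scaling, normalization, MLPs, and residual connections are absorbed into $q,k,v,F,g$.

For an integer $K\ge2$, the transformer is \emph{$K$-bounded} if $H\le K$, the embeddings have norm at most $K$, and each map $q_{\ell,a},k_{\ell,a},v_{\ell,a},F_\ell,g_y$ is $K$-Lipschitz with values of norm at most $K$. It is enough to have this on the reachable set. Indeed, we can extend each map by Kirszbraun's theorem and project onto the ball of radius $K$, without changing generation. We assume this has been done. Every transformer in the class of Blumer et al.\ is $K$-bounded for some $K$. Throughout, $\kappa=K^8$.

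The vector $z_t$ collects the rotated keys and the values that position $t$ writes to the global layers. It lies in a product $\mathcal Z$ of balls of radius $K$.\footnote{Blumer et al.\ take $\mathcal Z$ to be the closure of the reachable vectors. The results we quote use only that $\mathcal Z$ is compact and contains every vector that can be written.} The \emph{empirical cache} is $\eta_t=\frac1t\sum_{j\le t}\delta_{z_j}$.

We first bound the change across one layer in terms of the actual attention weights.

\begin{lemma}\label{lem:layer}
Apply a layer to a query state $h$ and a list of attended states $h_i$, and again, with the same rotations, to $h'$ and $h_i'$. Let $d=\|h-h'\|$ and $d_i=\|h_i-h_i'\|$. Let $\alpha_{ai},\alpha'_{ai}$ be the attention weights, and let $\bar\alpha_{ai}=(\alpha_{ai}+\alpha'_{ai})/(2H)$, a probability vector on pairs $(a,i)$. The scores lie in $[-K^2,K^2]$ and change by at most $K^2(d+d_i)$. The output changes by at most
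\[
\kappa\Bigl(d+\sum_{a,i}\bar\alpha_{ai}d_i\Bigr).
\]
\end{lemma}

\begin{proof}
The score bounds follow from Cauchy--Schwarz. Fix a head and suppose, by symmetry, that $\sum_ie^{s_i}\ge\sum_ie^{s_i'}$. Then $\alpha_i'\ge\alpha_ie^{s_i'-s_i}$, so $(\alpha_i-\alpha_i')_+\le\alpha_i|s_i-s_i'|$. Consequently
\[
\|o-o'\|\le K\sum_i\alpha_id_i+2K\sum_i\alpha_i|s_i-s_i'|\le3K^3\Bigl(d+\sum_i\alpha_id_i\Bigr).
\]
Sum over heads and apply $F_\ell$. The resulting constant is at most $6K^5\le\kappa$.
\end{proof}

\subsection{Frozen Cache Dynamics}

Let $\btheta$ collect the global RoPE frequencies. Let $\mu$ be the Haar probability measure on the closure of $\{n\btheta\bmod2\pi:n\in\mathbb Z\}$. Given a distribution $\eta$ on $\mathcal Z$ and a phase $\omega$, the \emph{frozen network} acts on sequences $x\in\Sigma^{\mathbb Z}$. Its global heads attend to $\eta$, and position $t$ has phase $\omega+t\btheta$. Its states at position $t$ depend on finitely many tokens. It generates text at positions $t\ge1$ from fixed tokens at positions $t\le0$; write $\E_{\eta,\omega}$ for the expectation.

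We need two results of \citet{blumer}, both valid for every $\tau>0$. By their Lemma~6, frozen generation forgets its initial tokens geometrically fast, uniformly in $\omega$. Since $\mu$ is translation invariant, their mean-field map can therefore be written as
\begin{equation}\label{eq:Gamma}
\Gamma_\tau(\eta)(f)=\lim_{n\to\infty}\int\E_{\eta,\omega}f(z_n)\,d\mu(\omega).
\end{equation}
By their Corollary~9, the true cache tracks the ODE
\begin{equation}\label{eq:ode}
d\eta/ds=\Gamma_\tau(\eta)-\eta.
\end{equation}
Precisely, let $\Phi_s$ be its semiflow, let $s_t=\sum_{j\le t}1/j$, and interpolate $\widehat\eta(s_t)=\eta_t$ linearly. For every $T<\infty$,
\begin{equation}\label{eq:track}
\sup_{0\le s\le T}d_1\bigl(\widehat\eta(s_t+s),\Phi_s(\eta_t)\bigr)\longrightarrow0\qquad\text{a.s.}
\end{equation}

Until Section~\ref{sec:high}, fix $\eta$ and $\omega$. The proof of Lemma~\ref{lem:layer}, with integrals for sums, shows that a frozen global layer is a $\kappa$-Lipschitz function of $h_t^{\ell-1}$. We regard it as a local layer with window $1$ and zero scores and values, whose position-dependent output map ignores the heads. Lemma~\ref{lem:layer} then applies to every layer of the frozen network.

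Our first step replaces the windows by samples whose size depends only on $K$ and $L$. Put
\[
m=\lceil e^{20\kappa L}\rceil,\qquad M=e^{21\kappa L^2},\qquad\Lambda=(4\kappa)^{L+1}.
\]
The \emph{sampled formula at $t$} is a rooted tree whose root has height $L$ and position $t$. A node $u$ of height $\ell\ge1$ and position $j$ has a child $u0$ at position $j$. It also has children $uai$, for $a\in[H]$ and $i\in[m]$, at positions $j-O_{uai}$. The offsets $O_{uai}$ are independent and uniform on $\{0,\dots,w_\ell-1\}$. There are at most $(2+Hm)^L\le M$ nodes.

A leaf computes the embedding of the token at its position. An internal node computes $\hat h_u$ by applying layer $\ell$ to the query state $\hat h_{u0}$, with head $a$ attending to the $m$ states $\hat h_{uai}$ at their positions. Denote the scores and weights by $\hat s_{uai}$ and $\hat\alpha_{uai}$.

Given two inputs $x,x'$, define $\bar\alpha_{uai}$ from these weights as in Lemma~\ref{lem:layer}. Set $r_u=\mathbb I(x_j\ne x_j')$ for a leaf at position $j$, and
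\[
r_u=\frac12\Bigl(r_{u0}+\sum_{a,i}\bar\alpha_{uai}r_{uai}\Bigr)
\]
for an internal node. This is a two-input form of attention rollout \citep{abnar}. Finally, let
\[
e_u(x,x')=\max\Bigl\{r_u,\ \frac{\|\hat h_u(x)-\hat h_u(x')\|}{2K}\Bigr\}\in[0,1].
\]
By Lemma~\ref{lem:layer}, the scores lie in $[-\kappa,\kappa]$ and
\begin{align}
|\hat s_{uai}(x)-\hat s_{uai}(x')|&\le\kappa(e_{u0}+e_{uai}),\label{eq:score}\\
e_u&\le\kappa\Bigl(e_{u0}+\sum_{a,i}\bar\alpha_{uai}e_{uai}\Bigr).\label{eq:rec}
\end{align}
The next bound has no additive error, which is essential for a contraction.

\begin{lemma}\label{lem:sample}
For all $x,x'$, with the expectation over the sampled formula at $t$,
\[
\max_{0\le\ell\le L}\|h_t^\ell(x)-h_t^\ell(x')\|\le\Lambda\,\E\,e_{\rm root}(x,x').
\]
\end{lemma}

\begin{proof}
Define $r_t^\ell$ by the same recursion as $r_u$, but with the full windows and the weights of the frozen network. We call the quantities of that network \emph{true}. Lemma~\ref{lem:layer} and $r_t^\ell\le2^{L-\ell}r_t^L$ give
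\begin{equation}\label{eq:rollout}
\|h_t^\ell(x)-h_t^\ell(x')\|\le2K(2\kappa)^\ell r_t^\ell\le2K(2\kappa)^Lr_t^L.
\end{equation}
It suffices to show that $\E r_{\rm root}\ge2^{-L-1}r_t^L$.

Fix a root-to-leaf branch and condition on its offsets. For a node, a head, and one of the two inputs, average the vectors $(e^s,e^sv)$ over the $m$ sampled positions, using true scores and values. These vectors have norm at most $G=2Ke^{K^2}$, and $K^2G\le e^\kappa$. Given the position of the node, the samples are independent, and all but at most one are uniform. Let $\zeta=e^{-5\kappa L}$. The distance from the sample average to the window average has mean at most $3G/\sqrt m\le\zeta/2$. By McDiarmid's inequality, it exceeds $\zeta$ with probability at most
\[
\exp\bigl(-m\zeta^2/(8G^2)\bigr)\le\exp(-e^{8\kappa L}/8)\le1/(4HM).
\]
So, with conditional probability at least $1/2$, all these distances are at most $\zeta$.

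On this event, a sampled head fed with true states has error at most $(1+K)e^{K^2}\zeta\le G\zeta$. If $\epsilon_\ell$ is the largest error of a state $\hat h_u$ at height $\ell$, then $\epsilon_0=0$ and $\epsilon_\ell\le2\kappa\epsilon_{\ell-1}+K^2G\zeta$. Hence $\epsilon_\ell\le(2\kappa)^Le^\kappa\zeta\le e^{-3\kappa L}$, and every score is within $1/10$ of its true value. Also, each sample average of $e^s$ is at most $1.1$ times the window average. Thus, on both inputs, every weight $\hat\alpha_{uai}$ is at least $w_\ell/(2m)$ times the true weight of the corresponding position.

Now expand $r_{\rm root}$ as a sum over branches. A branch contributes $2^{-L}$, times its leaf indicator, times the product of $\bar\alpha_{uai}$ over its steps of the form $u\to uai$. Apply the preceding bound to each branch and average over its offsets. At a step $u\to uai$ there are $m$ choices of $i$, and each offset has probability $1/w_\ell$. We obtain the expansion of $r_t^L$, with a loss of at most $2$ per layer and $2$ for the event.
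\end{proof}

\subsection{A Switching Lemma for Softmax Attention}

We now simplify the sampled formula by restricting its input. H\aa stad's lemma will let us choose which child to inspect. The following lemma will handle the averaging over children.

\begin{lemma}\label{lem:quiet}
Let $S$ be a random decision tree of depth at most $d$, and let $0<\delta<1$. Call a subcube \emph{quiet} if, with probability at least $1-\delta$, all its points reach the same leaf of $S$. Except with probability $(2pd/\delta)^D$, the subcube given by a $p$-restriction has a decision tree of depth less than $D$ whose leaves are all quiet.
\end{lemma}

\begin{proof}
The \emph{rank} of a subcube is the least depth of a tree on it with quiet leaves. It is finite, since points are quiet. Draw the restricted subcube $\mathcal Q_0$, a uniform point $\xi\in\mathcal Q_0$, and independent copies $S_1,\dots,S_D$ of $S$. Let $\mathcal E$ be the event that there are distinct free variables $j_1,\dots,j_D$ such that $S_i$ queries $j_i$ on $\xi$. The set of free variables is independent of $\xi$ and the trees, so $\Pr[\mathcal E]\le(pd)^D$.

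Suppose $\mathcal Q_0$ has rank at least $D$. Assume we have exposed a subcube $\mathcal Q_{i-1}\ni\xi$ of rank at least $D-i+1\ge1$. It is not quiet, so with probability more than $\delta$ the restriction of $S_i$ to it makes a query. The first queried variable $j_i$ is free in $\mathcal Q_{i-1}$ and is queried on all its points. One of the two halves defined by $j_i$ has rank at least $D-i$; call it $\mathcal Q_i$. It contains $\xi$ with probability $1/2$. Hence $\Pr[\mathcal E\mid\mathcal Q_0]\ge(\delta/2)^D$. Comparing the two bounds proves the lemma.
\end{proof}

Put
\[
D=2^{13}\kappa^2L^4,\quad D_1=3LD^2,\quad p=\frac1{384\kappa^2D_1},\quad\beta=p^{2L},\quad\varepsilon_0=25M^42^{-D}.
\]
Fix a sampled formula, with set of leaf positions $N$, and fix two candidate tokens $c_j(0),c_j(1)$ for each $j\in N$. Substituting $x_j=c_j(\xi_j)$ makes each $e_u$ a function of two points of $\{0,1\}^N$.

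\begin{lemma}\label{lem:switch}
With probability at least $1-\varepsilon_0$ over a $\beta$-restriction, there is a random decision tree $T$ of depth at most $D_1$ on the restricted subcube such that $e_{\rm root}(\xi,\xi')\le\sep_T(\xi,\xi')$ for all $\xi,\xi'$ in that subcube.
\end{lemma}

\begin{proof}
Apply $2L$ independent $p$-restrictions in turn. After $2\ell$ of them, unless a failure occurs, each node $u$ of height $\ell$ will have:

(a) a tree $A_u$ of depth at most $D$, with $e_u\le1/(2\kappa)$ on the pairs it does not separate;

(b) a random tree $T_u$ of depth at most $1+\ell(D^2+D)\le D_1$, with $e_u\le\sep_{T_u}$.

\noindent At a leaf, both trees query its bit. Suppose (a) and (b) hold for the children of $u$.

(i) \textit{Choosing a child.} Run $A_{u0}$ and $A_{uai}$ on $\xi$, and let $\tilde s_{ai}(\xi)$ be the value of $\hat s_{uai}$ at a fixed point of the cell reached. This takes at most $2D$ queries, and $|\tilde s_{ai}-\hat s_{uai}|\le1$ by \eqref{eq:score}.

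Let $m_0=\lceil e^{2\kappa}\rceil$. A \emph{plan} consists of a uniform head $a$ and $m_0$ independent uniform pairs $(i,U)\in[m]\times[0,1]$. A pair succeeds on $\xi$ if $U\le\exp(\tilde s_{ai}(\xi)-\kappa)$. Let $J(\xi)=(a,i)$ for the first successful pair, if there is one. Each pair succeeds with probability at least $e^{-2\kappa}$. Given $a$ and a success, $i$ is distributed as the softmax of $\tilde s_{a\cdot}(\xi)$. Therefore
\begin{equation}\label{eq:pointer}
\Pr[J(\xi)=(a,i)]\ge\frac{(1-e^{-1})e^{-2}}{H}\,\hat\alpha_{uai}(\xi)\ge\frac{\hat\alpha_{uai}(\xi)}{12H}.
\end{equation}

(ii) \textit{First restriction.} For a fixed plan and $k\le m_0$, the event that one of the first $k$ pairs succeeds is a DNF of width $2D$. Call the plan \emph{spoiled} if one of these DNFs has decision-tree depth at least $D$ after the restriction. Since $10pD\le1/2$, H\aa stad's lemma bounds the probability of this by $m_02^{-D}$. By Markov's inequality, except with probability $24Hmm_0^22^{-D}$, the spoiled plans have measure at most
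\[
\frac1{24Hmm_0}\le\frac{\hat\alpha_{uai}(\xi)}{24H}\qquad\text{for all }a,i,\xi.
\]
For an unspoiled plan, binary search on $k$ computes $J$ with at most $D\lceil\log_2(m_0+1)\rceil\le D^2$ queries.

Define a random tree $S_u$ as follows. With probability $1/2$, run $T_{u0}$. Otherwise draw a plan. If it is unspoiled, compute $J$, and if $J=(a,i)$, run an independent copy of $T_{uai}$. Following the run on $\xi$ and using \eqref{eq:pointer},
\[
\sep_{S_u}(\xi,\xi')\ge\frac12\sep_{T_{u0}}(\xi,\xi')+\frac1{48H}\sum_{a,i}\hat\alpha_{uai}(\xi)\sep_{T_{uai}}(\xi,\xi').
\]
By symmetry the same holds with the weights $\hat\alpha_{uai}(\xi')$. Averaging the two bounds and using \eqref{eq:rec} gives $e_u\le48\kappa\sep_{S_u}$.

(iii) \textit{Second restriction.} Apply Lemma~\ref{lem:quiet} to $S_u$ with $d=D_1$ and $\delta=1/(96\kappa^2)$. Except with probability $2^{-D}$, we get a tree $A_u$ of depth less than $D$ with quiet leaves. Within a leaf, $e_u\le48\kappa\delta=1/(2\kappa)$, which is (a).

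Let $T_u$ run $A_u$, and then run a copy of $S_u$ conditioned on making a query in the subcube reached. If that event has probability zero, it stops. For a pair separated by $A_u$ we have $\sep_{T_u}=1\ge e_u$. For any other pair, $\sep_{T_u}\ge\sep_{S_u}/\delta\ge e_u$. The depth has grown by at most $D^2+D$, which gives (b).

There are at most $M$ nodes, and $Hm,m_0\le M$. The total failure probability is at most $25M^42^{-D}$.
\end{proof}

\subsection{Response to a Change of Logits}

We next show that a small change in the logits has a proportionally small effect on frozen generation, uniformly in time. Attention can concentrate on rare states, so we need the effect to be small in relative terms. Put
\[
\chi=256\kappa\Lambda D_1/\beta=(KL)^{O(L)}.
\]

\begin{lemma}\label{lem:response}
Let $\tau\ge4K\chi$, and let $X$ be generated by the frozen network. Let $Y$ be generated at the same temperature and from the same initial tokens, using logits in $[-K,K]$ that differ from those of the frozen network by at most $\epsilon\le2K$ on every history. Let $n\ge1$, and suppose that $|\psi(x)-\psi(x')|\le\kappa\max_\ell\|h_n^\ell(x)-h_n^\ell(x')\|$ for all $x,x'$. Then
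\[
\log\E e^{\psi(X)}-\log\E e^{\psi(Y)}\le2\chi\epsilon/\tau.
\]
\end{lemma}

\begin{proof}
All hidden states below are those of the frozen network, whether the input is $X$ or $Y$.

(i) \textit{Sampling as a restriction.} For $t\ge1$, draw independent uniform candidates $c_t(0),c_t(1)\in\Sigma$. For $t\le0$, let both candidates be the initial token. Independently draw a $\beta$-restriction $\rho$ of bits indexed by $\mathbb Z$. We generate bits $\xi_t$ consistent with $\rho$, and set $X_t=c_t(\xi_t)$. Free bits at $t\le0$ are set to $0$. If $t\ge1$ is free and $Q_t$ is the next-token distribution given $X_{<t}$, set $\xi_t=1$ with probability
\[
b_t=\frac12+\frac V{2\beta}\bigl(Q_t(c_t(1))-Q_t(c_t(0))\bigr).
\]
Since $e^{-2K/\tau}\le VQ_t\le e^{2K/\tau}$ and $\tau\ge10K/\beta$, we have $b_t\in[1/4,3/4]$. After averaging over $\rho_t$ and $c_t$, token $y$ has probability
\[
\frac2V\Bigl(\frac12+\frac V2\Bigl(Q_t(y)-\frac1V\Bigr)\Bigr)=Q_t(y),
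\]
as required. We generate $Y_t=c_t(\xi_t')$ with the same $c$ and $\rho$, and with the analogous probabilities $b_t'$. Changing the logits by at most $u$ changes each $VQ_t(y)$ by at most $4u/\tau$. Hence
\begin{equation}\label{eq:bias}
|b_t-b_t'|\le\frac4{\beta\tau}\bigl(\epsilon+K\|h^L_{t-1}(X)-h^L_{t-1}(Y)\|\bigr).
\end{equation}

(ii) \textit{Witness sets.} Give each $t\ge1$ an independent \emph{seed}. It consists of a sampled formula at $t-1$, with leaf positions $N_t$, and randomness for drawing a decision tree. Call $t$ \emph{good} if the conclusion of Lemma~\ref{lem:switch} holds for this formula, $c$, and $\rho$, and \emph{bad} otherwise. Given $c$ and all the formulas, the event that $t$ is bad depends only on $\rho|_{N_t}$ and has probability at most $\varepsilon_0$.

If $t$ is good, fix a random tree as in that lemma, depending only on the formula and on $c,\rho$ restricted to $N_t$. Draw from it, and let $C_t$ be the set of variables queried on $\xi$. If $t$ is bad, let $C_t=N_t$. Always $C_t\subseteq N_t$, and $|C_t|\le D_1$ when $t$ is good.

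Let $\mathcal D=\{j:\xi_j\ne\xi_j'\}$. Let $\pi_t$ be the probability, over the seed at $t$ alone, that $C_t$ meets $\mathcal D$. Note that $e_{\rm root}=0$ if $N_t$ misses $\mathcal D$. So Lemmas~\ref{lem:sample} and~\ref{lem:switch} give
\begin{equation}\label{eq:witness}
\max_\ell\|h^\ell_{t-1}(X)-h^\ell_{t-1}(Y)\|\le\Lambda\pi_t.
\end{equation}

(iii) \textit{The coupling.} Put
\[
\gamma=\frac{32K\Lambda}{\beta\tau}\le\frac1{8D_1},\qquad\sigma=\frac{32\epsilon}{\beta\tau}\le1.
\]
Mark each $t\ge1$ as \emph{open} with probability $\gamma$, and as a \emph{source} with probability $\sigma$. All seeds and marks are independent of each other and of the entire triple $(c,\rho,\xi)$.

We construct $\xi'$ in increasing order of $t$. At a free position $t\ge1$, we obtain $\xi_t'$ by flipping $\xi_t$ with probability $f_t$. Here $f_t=(b_t-b_t')_+/b_t$ if $\xi_t=1$, and $f_t=(b_t'-b_t)_+/(1-b_t)$ if $\xi_t=0$. This gives $Y$ its correct law. By \eqref{eq:bias} and \eqref{eq:witness},
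\[
f_t\le4|b_t-b_t'|\le\tfrac12(\sigma+\gamma\pi_t)\le\max\{\sigma,\gamma\pi_t\}.
\]
Thus $f_t$ is at most the probability, over the seed and marks at $t$, of the event
\[
\mathcal E_t=\{t\text{ is a source}\}\cup\{t\text{ is open and }C_t\cap\mathcal D\ne\emptyset\}.
\]
Using one more independent coin, we arrange that flips occur only on $\mathcal E_t$.

Call $n+1=t_0>t_1>\dots>t_k\ge1$, with $k\ge1$, a \emph{path} if $t_{i+1}\in C_{t_i}$ for all $i<k$ and $t_1,\dots,t_{k-1}$ are open. Let $\mathcal C$ be the set of endpoints $t_k$ of paths. If $C_{n+1}$ meets $\mathcal D$, then tracing disagreements backwards finds a source in $\mathcal C$. The sources are independent of $(X,\mathcal C)$. Using $e^a-e^b\le e^a|a-b|$ and \eqref{eq:witness},
\begin{equation}\label{eq:cluster}
\E e^{\psi(X)}-\E e^{\psi(Y)}
\le\kappa\Lambda\,\E\bigl[e^{\psi(X)}\mathbb I(C_{n+1}\cap\mathcal D\ne\emptyset)\bigr]
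\le\kappa\Lambda\sigma\,\E\bigl[e^{\psi(X)}|\mathcal C|\bigr].
\end{equation}

(iv) \textit{Counting paths.} Bad positions are rare but dependent, so we first shorten the paths. For $1\le t'<t$, say that $t$ is \emph{linked} to $t'$ if $t'\in N_t$ or $N_t\cap N_{t'}\ne\emptyset$. The offset of a given leaf from the root has the same law at all positions. Therefore $\sum_{t'}\Pr[j\in N_{t'}]\le M$ for every $j$. Given any seed at $t$, the expected number of positions to which $t$ is linked is thus at most $\Delta=2M^2$.

Follow a path, and at each bad position jump to the last position of the path to which it is linked. The result has the same endpoint and is a \emph{reduced path}. By this we mean a decreasing sequence $t_0=n+1,\dots,t_k$ whose intermediate positions are open and in which, for every $i<k$:
\begin{itemize}
\item if $t_i$ is good, then $t_{i+1}\in C_{t_i}$;
\item if $t_i$ is bad, then it is linked to $t_{i+1}$ and to no later position of the sequence.
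\end{itemize}
For $I\subseteq\{0,\dots,k-1\}$, let $Z_{k,I}$ count the reduced paths of length $k$ whose set of bad indices below $k$ is $I$. We bound it in two ways.

First condition on $(c,\rho,\xi)$, and drop the requirement about later positions. The seeds are still independent. Whether a step from $t$ to $t'$ is allowed depends only on the seeds at $t$ and $t'$. Given any seed at $t$, the expected number of allowed steps is at most $D_1$ if $t$ is good, and at most $\Delta$ if it is bad. Since positions decrease, induction from the end of the path gives
\begin{equation}\label{eq:count1}
\E[Z_{k,I}\mid c,\rho,\xi]\le\gamma^{k-1}D_1^k\Delta^{|I|}.
\end{equation}

Second, every step of a reduced path is a link. By the same induction, the expected number of sequences of $k$ links from $n+1$ is at most $\Delta^k$. Condition on $c$ and the formulas, which determine the links. Fix such a sequence in which each $t_i$ with $i\in I$ is linked to nothing after $t_{i+1}$. Taking every other element of $I$ gives at least $|I|/2$ positions with pairwise disjoint sets $N_{t_i}$. These positions are bad independently, so
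\begin{equation}\label{eq:count2}
\E Z_{k,I}\le\gamma^{k-1}\Delta^k\varepsilon_0^{|I|/2}.
\end{equation}

Let $\nu=\log_2\Delta\le61\kappa L^2$. Our choice of $D$ satisfies $D\ge5+122\kappa L^2+2\nu^2+3\kappa^2$, which gives $\sqrt{\varepsilon_0}\le2^{-\nu^2}e^{-\kappa^2}$. We claim that
\begin{equation}\label{eq:count}
\E[e^{\psi(X)}Z_{k,I}]\le\gamma^{k-1}(2D_1)^k\,\E e^{\psi(X)}.
\end{equation}
If $|I|\nu\le k$, this follows from \eqref{eq:count1}, since $\Delta^{|I|}\le2^k$ and $X$ is a function of $(c,\xi)$. Otherwise $|I|\ge1$ and $\Delta^k\le2^{|I|\nu^2}$, so \eqref{eq:count2} gives $\E Z_{k,I}\le\gamma^{k-1}e^{-\kappa^2}$. The oscillation of $\psi$ is at most $2K\kappa\le\kappa^2$, and \eqref{eq:count} follows again.

Summing over $I$ and $k$,
\[
\E\bigl[e^{\psi(X)}|\mathcal C|\bigr]\le\sum_{k\ge1}\gamma^{k-1}(4D_1)^k\,\E e^{\psi(X)}\le8D_1\,\E e^{\psi(X)}.
\]
By \eqref{eq:cluster}, $\E e^{\psi(Y)}\ge(1-\chi\epsilon/\tau)\E e^{\psi(X)}$. Since $\chi\epsilon/\tau\le1/2$, taking logarithms finishes the proof.
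\end{proof}

When $L$ is very large compared with $K$, a cruder choice of witnesses does better. It amounts to a Dobrushin-type estimate.

\begin{corollary}\label{cor:crude}
Lemma~\ref{lem:response} also holds with a constant $\chi=2^{O(K^2L)}$.
\end{corollary}

\begin{proof}
Take $\beta=D_1=1$ and declare every position good. Start a walk at position $t-1$ and height $L$. At each layer it stays with probability $1/2$, and otherwise moves back by a uniform offset in the window. Let $C_t$ consist of its endpoint. Each true attention weight is at most $e^{2K^2}/w_\ell$, so \eqref{eq:rollout} gives \eqref{eq:witness} with $\Lambda=2K(2\kappa e^{2K^2})^L$. The rest of the proof applies with $\chi=256\kappa\Lambda$, and only $I=\emptyset$ occurs.
\end{proof}

\subsection{High-Temperature Convergence}\label{sec:high}

From now on, $\chi$ is the smaller of the two constants above. Put
\[
\lambda=8\kappa^2,\qquad\tau_c=2\chi\lambda^L\le\min\bigl\{(KL)^{CL},2^{CK^2L}\bigr\},
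\]
where $C$ is an absolute constant.

Let $|z|_\ell$ be the largest norm of a key or value block of $z$ in a global layer of index at most $\ell$, or $0$ if there is none. Let $\mathcal L_\ell$ consist of the functions on $\mathcal Z$ with $|\varphi(z)-\varphi(z')|\le2K|z-z'|_\ell$. Define
\[
\dd_\ell(\eta,\eta')=\sup_{\varphi\in\mathcal L_\ell}\Bigl|\log\frac{\eta(e^\varphi)}{\eta'(e^\varphi)}\Bigr|,
\qquad\dd=\max_{1\le\ell\le L}\lambda^{-\ell}\dd_\ell.
\]
The geometric weighting of layers is taken from \citet[Lemma~10]{blumer}.

Balls of $\dd$ are cut out by linear inequalities, so they are convex. Moreover, $\dd$ and $d_1$ agree up to model-dependent constant factors. In one direction, normalize $\varphi(0)=0$; the functions $e^\varphi$ are then uniformly Lipschitz and bounded away from zero. In the other, for a large constant $c$, we have $\log(c+f)\in\mathcal L_L$ for every $1$-Lipschitz $f$ with $f(0)=0$. These factors will not enter the threshold.

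\begin{lemma}\label{lem:contract}
If $\tau\ge\tau_c$, then $\dd(\Gamma_\tau(\eta),\Gamma_\tau(\eta'))\le\frac12\dd(\eta,\eta')$ for all $\eta,\eta'$.
\end{lemma}

\begin{proof}
Write $\dd=\dd(\eta,\eta')$. Consider a global head in layer $\ell$, a rotated query $q$, and a unit vector $u$. Its output $o$ on the cache $\eta$ satisfies
\[
2K+\langle u,o\rangle=\frac{\eta\bigl(e^{\langle q,k\rangle}(2K+\langle u,v\rangle)\bigr)}{\eta\bigl(e^{\langle q,k\rangle}\bigr)}\in[K,3K].
\]
The logarithms of both integrands lie in $\mathcal L_\ell$. Replacing $\eta$ by $\eta'$ thus changes $o$ by at most $6K\lambda^\ell\dd$, and the output of the layer by at most $\kappa\lambda^\ell\dd$.

Run the two frozen networks on the same tokens and phase. Let $\epsilon_\ell$ be the supremum of the distance between their states at layer $\ell$. By Lemma~\ref{lem:layer}, $\epsilon_0=0$ and $\epsilon_\ell\le2\kappa\epsilon_{\ell-1}+\kappa\lambda^\ell\dd$. Since $\lambda\ge4\kappa$, induction gives $\epsilon_\ell\le2\kappa\lambda^\ell\dd$.

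Fix $\varphi\in\mathcal L_\ell$, $n$, and $\omega$. Let $\psi(x)=\varphi(z_n(x))$, computed with the cache $\eta$. The relevant blocks of $z_n$ are $K$-Lipschitz functions of $h_n^0,\dots,h_n^{\ell-1}$. As $2K^2\le\kappa$, the function $\psi$ meets the hypothesis of Lemma~\ref{lem:response}, and computing it with $\eta'$ changes it by at most $2\kappa^2\lambda^{\ell-1}\dd$. The logits of the two networks differ by at most $\min\{2K,2\kappa^2\lambda^L\dd\}$. Since $\tau_c\ge4K\chi$, Lemma~\ref{lem:response} gives
\[
\log\frac{\E_{\eta,\omega}e^{\varphi(z_n)}}{\E_{\eta',\omega}e^{\varphi(z_n)}}
\le2\kappa^2\lambda^{\ell-1}\dd+\frac{4\chi\kappa^2\lambda^L}{\tau}\dd\le\frac12\lambda^\ell\dd.
\]
Exponentiate, clear the denominator, integrate over $\omega$, and let $n\to\infty$ in \eqref{eq:Gamma}. Exchanging $\eta$ and $\eta'$ gives the reverse bound.
\end{proof}

We can now prove the main result.

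\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $K$-bounded transformer of depth $L$ and every temperature
\[
\tau\ge\min\bigl\{(KL)^{CL},\,2^{CK^2L}\bigr\}.
\]
The map $\Gamma_\tau$ has exactly one fixed point $\eta_\tau^*$. All solutions of \eqref{eq:ode} approach it exponentially fast. From every prompt, $d_1(\eta_t,\eta_\tau^*)\to0$ a.s.
\end{theorem}

\begin{proof}
The distributions on $\mathcal Z$ form a compact space under $\dd$. Lemma~\ref{lem:contract} and Banach's theorem give the unique fixed point. Let $\mathcal B_r$ be the closed $\dd$-ball of radius $r$ about it, so that $\Gamma_\tau(\mathcal B_r)\subseteq\mathcal B_{r/2}$. Solutions satisfy
\[
\Phi_s(\eta)=e^{-s}\eta+\int_0^se^{-(s-u)}\Gamma_\tau(\Phi_u(\eta))\,du.
\]
Let $\eta\in\mathcal B_r$. The Picard iterates of this equation converge because $\Gamma_\tau$ is $d_1$-Lipschitz, and they stay in $\mathcal B_r$ by convexity. Hence $\Phi_s(\eta)\in\mathcal B_r$, and $\Phi_s(\eta)=e^{-s}\eta+(1-e^{-s})\bar\eta$ for some $\bar\eta\in\mathcal B_{r/2}$. Now $d_1(\Phi_s(\eta),\bar\eta)=e^{-s}d_1(\eta,\bar\eta)$. Comparing the two distances, there is a model-dependent $A$ with
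\[
\dd(\Phi_s(\eta),\eta_\tau^*)\le\bigl(\tfrac12+Ae^{-s}\bigr)\dd(\eta,\eta_\tau^*).
\]
Choose $T$ so that this factor is at most $3/4$ for $s\ge T$. Iteration gives exponential convergence.

Every large time can be written as $s_t+s$ with $s\in[T,T+1]$. By \eqref{eq:track}, almost surely,
\[
\limsup_{s\to\infty}\dd(\widehat\eta(s),\eta_\tau^*)\le\tfrac34\limsup_{s\to\infty}\dd(\widehat\eta(s),\eta_\tau^*).
\]
This quantity is finite, so it is zero.
\end{proof}

\section{Non-Convergence}\label{sec:non}

It remains to show that the degree must grow linearly with depth. We start from the cyclic example of \citet[Section~4]{blumer}, a logit dynamic related to those of \citet{hommes}. They reach high temperatures by scaling up the output embeddings. We keep all constants bounded by $K$ and obtain the gain from the layers.

Let $\Sigma=\{1,2,3\}$, with cyclic indices. Embed token $i$ as $v_i$, where $v_1,v_2,v_3$ are unit vectors in the plane with sum zero. The first layer has one global head, with zero queries and keys and with the embeddings as values. Its attention output is $o(P)=\sum_iP(i)v_i$, where $P$ is the empirical token distribution. All later heads have zero queries, keys, and values. Let $\mathcal N(y)=y/\sqrt{1+\|y\|^2}$, a $1$-Lipschitz RMS normalization, and set
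\[
h^1=\mathcal N(Ko),\qquad h^\ell=\mathcal N(Kh^{\ell-1}),\qquad g_i(h^L)=-K\langle h^L,v_{i+1}\rangle.
\]
This model is $K$-bounded. Its layers can be realized as post-normalized residual blocks with linear MLPs: write the attention output to a second plane, and let the first MLP cancel the embedding.

We have $h^L=a(P)o(P)$ for a smooth positive function $a$. At the uniform distribution $\bar P$, we have $o(\bar P)=0$ and $a(\bar P)=K^L$. Since $\langle o(P),v_i\rangle=\frac32(P(i)-\frac13)$, the next-token distribution is
\[
Q_i(P)\propto\exp\bigl(-c(P)(P(i+1)-\tfrac13)\bigr),\qquad c(P)=\frac{3Ka(P)}{2\tau}>0.
\]

The argument of Blumer et al.\ survives the dependence of $c$ on $P$. At a fixed point of $Q$, a strict inequality between $P(i)$ and $P(j)$ forces the opposite one between $P(i+1)$ and $P(j+1)$. Three applications give a contradiction, so $\bar P$ is the only fixed point. The derivative of $c$ does not contribute to the Jacobian there, because $P(i+1)-\frac13$ vanishes. On the tangent plane, $DQ(\bar P)$ is $-c(\bar P)/3$ times the cyclic shift. The eigenvalues of $DQ(\bar P)-I$ therefore have real part
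\[
\frac{c(\bar P)}6-1=\frac{K^{L+1}}{4\tau}-1.
\]

Suppose this is positive. Each $Q_i$ is bounded away from zero, so the noise condition of Pemantle's theorem holds, and $\Pr[P_t\to\bar P]=0$. By the martingale law of large numbers, $P_t-\frac1t\sum_{j<t}Q(P_j)\to0$ a.s., so any limit of $P_t$ is a fixed point of $Q$. Hence $P_t$ a.s.\ has no limit. The first-layer values of the cache have distribution $\sum_iP_t(i)\delta_{v_i}$, so $\eta_t$ has no limit either. We have proved the following.

\begin{theorem}\label{thm:lower}
For all $K\ge2$ and $L\ge1$, there is a $K$-bounded three-token transformer of depth $L$ such that, at every temperature $\tau<K^{L+1}/4$, almost surely neither its token frequencies nor its empirical cache converge.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:lower} together give \eqref{eq:main}. Taking $K=2$ shows that no temperature works at all depths, even when every activation, logit, and Lipschitz constant is at most $2$.

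\section{Related Work}

\paragraph{Long-run generation.}
The closest work is \citet{blumer}. The model, the cache ODE, the tracking theorem, the weighting of layers, and the cyclic example are theirs. Theorems~\ref{thm:single}, \ref{thm:main}, and~\ref{thm:lower} give quantitative forms of their Theorems~4, 11, and~12. \citet{xu} derive a Markov limit for generation, assuming stationary elliptical hidden states. \citet{xiang} bounds the direct influence of a prompt under a shared continuation, with constants exponential in the scores. That bound does not cover feedback through the sampled text. We know of no earlier convergence threshold for this class that is polynomial in the score bound.

\paragraph{Restrictions and sensitivity.}
\citet{hahn} applied restrictions to hard attention and bounded the influence of one token under soft attention. \citet{hahnrofin} studied the average sensitivity of transformers. \citet{ding} proves a switching lemma for top-$k$ attention and applies it layer by layer. Lemma~\ref{lem:switch} follows the same classical scheme of \citet{hastad}. It treats dense softmax attention, where a shallow tree generally cannot compute the output, by asking only that random trees detect changes in it.

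\paragraph{Uniqueness and coupling.}
Dobrushin-type criteria for chains with long memory are developed by \citet{fernandez}. Our coupling is a form of disagreement percolation \citep{vdbm}. Extracting bad events with disjoint supports from a connected set is an idea familiar from \citet{beck}. The two-candidate representation resembles the tournament sampling of \citet{dathathri}. Multiplicative distances go back to \citet{birkhoff}, and cones of functions with regular logarithms are standard for transfer operators \citep{liverani}. \citet{soma} use Hilbert's distance for softmax in the context of training.

\section{Conclusion}

The temperature that forces a transformer to converge can be bounded using only its depth and its per-layer constants. At fixed depth $L$, the worst case grows polynomially in those constants with degree $\Theta(L)$, however long the windows and however large the vocabulary. The absolute constant $C$ is large, so the bound describes an order of growth and does not give a practical temperature. We leave open whether the factor $L^{O(L)}$ can be removed when $K$ grows and $L$ is superpolynomial in $K$.

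\begin{thebibliography}{99}

\bibitem[Abnar and Zuidema(2020)]{abnar}
S.~Abnar and W.~Zuidema. Quantifying attention flow in transformers. In \emph{ACL}, 2020.

\bibitem[Beck(1991)]{beck}
J.~Beck. An algorithmic approach to the Lov\'asz local lemma.~I. \emph{Random Structures \& Algorithms}, 2:343--365, 1991.

\bibitem[Bena\"im(1999)]{benaim}
M.~Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem[van den Berg and Maes(1994)]{vdbm}
J.~van den Berg and C.~Maes. Disagreement percolation in the study of Markov fields. \emph{Annals of Probability}, 22:749--763, 1994.

\bibitem[Birkhoff(1957)]{birkhoff}
G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Transactions of the AMS}, 85:219--227, 1957.

\bibitem[Blumer et~al.(2026)]{blumer}
K.~Blumer, D.-C.~Juan, J.~Kleinberg, R.~Kumar, C.~Rashtchian, and A.~Tomkins. Asymptotic behavior of transformers. arXiv:2610.19358, 2026.

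\bibitem[Dathathri et~al.(2024)]{dathathri}
S.~Dathathri et~al. Scalable watermarking for identifying large language model outputs. \emph{Nature}, 634:818--823, 2024.

\bibitem[Ding(2026)]{ding}
Y.~Ding. Average-case lower bounds for sparse-attention LLMs (or: why open-source LLMs are falling behind?). arXiv:2611.39147, 2026.

\bibitem[Fern\'andez and Maillard(2005)]{fernandez}
R.~Fern\'andez and G.~Maillard. Chains with complete connections: general theory, uniqueness, loss of memory and mixing properties. \emph{Journal of Statistical Physics}, 118:555--588, 2005.

\bibitem[Hahn(2020)]{hahn}
M.~Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{Transactions of the ACL}, 8:156--171, 2020.

\bibitem[Hahn and Rofin(2024)]{hahnrofin}
M.~Hahn and M.~Rofin. Why are sensitive functions hard for transformers? In \emph{ACL}, 2024.

\bibitem[H{\aa}stad(1986)]{hastad}
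J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. In \emph{STOC}, pages 6--20, 1986.

\bibitem[Hommes and Ochea(2012)]{hommes}
C.~Hommes and M.~Ochea. Multiple equilibria and limit cycles in evolutionary games with logit dynamics. \emph{Games and Economic Behavior}, 74:434--441, 2012.

\bibitem[Liverani(1995)]{liverani}
C.~Liverani. Decay of correlations. \emph{Annals of Mathematics}, 142:239--301, 1995.

\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[O'Donnell(2014)]{odonnell}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Pemantle(1990)]{pemantle}
R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 18:698--712, 1990.

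\bibitem[Somasundaram et~al.(2026)]{soma}
A.~Somasundaram, C.~Guille-Escuret, A.~Moreno, Z.~Liu, and E.~Xing. Taming softmax at the limits of Muon: a unified approach through Hilbert geometry. arXiv:2610.17588, 2026.

\bibitem[Xiang(2026)]{xiang}
S.~Xiang. A conditional no-hair theorem for transformers: how language models forget their prompt. arXiv:2610.24133, 2026.

\bibitem[Xu and Fang(2026)]{xu}
H.~Xu and G.~Fang. Self-attention as a covariance readout: a unified view of in-context learning and repetition. arXiv:2605.10466, 2026.

\end{thebibliography}

\end{document}
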